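# A Square Law for Network Anomalography under Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomalies in origin-to-destination (OD) traffic are usually inferred from link counts, in which many flows are superimposed. This paper asks how many simultaneous anomalies a topology can reveal when flows follow unique shortest paths, access links are counted, and anomalies are sparse, independent and of unit magnitude. The answer is a square law. If $b$ routers separate two sets of terminals, no estimator resolves more than order $b^2$ anomalies between them, whatever the link weights. For a bounded-degree topology on $N$ sites, the governing parameter is $\kappa=N\min_{|S|\le N/2}|\partial S|^2/|S|$. With $w$ routers per site and designed weights, the number of resolvable anomalies lies between $\kappa N^{-2/w}/\log^{11}N$ and $w^2\kappa$, up to constants. Under the same weights, and at a further polylogarithmic cost, a box-constrained nuclear- and $\ell_1$-norm program recovers most anomalies from $N$ time slots with weak noise and unknown low-rank nominal traffic. No incoherence condition is needed. Finally, a plain square mesh with minimum-hop routing and suitable tie-breaking reveals most of order $N/\log^4N$ anomalies, through an estimator that is not known to be efficient.

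**Index Terms:** Traffic volume anomalies, shortest-path routing, isoperimetry, sparsity, low rank.

## I. Introduction

A backbone network has far more OD flows than links, so abnormal flows cannot be read directly off the link counters. Successful detectors exploit the low rank of the nominal traffic [1] and the sparsity of the anomalies [2]. Mardani, Mateos and Giannakis [3] combined both properties in a convex estimator and developed online trackers for it. They observed that accuracy varies greatly with the topology and the routes, and left open which topologies are favorable.

Available guarantees do not settle this question. Those in [4], [5] impose restricted-isometry or frame conditions on the routing matrix, and incoherence conditions on the nominal traffic. Shortest-path routing easily violates restricted isometry: if the four routes from two origins to two destinations share a router, their columns are linearly dependent. Sparse OD recovery was studied numerically in [6]. Compressive sampling over graphs [7], [8] concerns the transposed problem, in which paths are measured and link states are unknown. None of these works expresses the number of identifiable flows in terms of the graph.

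Such an expression is obtained here for the random $\pm1$ anomaly model used in the tests of [3]. Section III shows that a cut of $b$ routers supports at most order $b^2$ identifiable anomalies. Section IV shows that cuts are nearly the only obstruction, for every bounded-degree topology, provided that sites have several routers and the weights may be designed. The favorable topologies are thus those with at least two-dimensional isoperimetry, and expansion is not needed. Section V proves a guarantee for a box-constrained version of the estimator in [3] under these weights. Section VI treats the square mesh without redundant routers or detours. Concluding remarks are in Section VII, and the lemmas are proved in the Appendix.

Several tools are borrowed. The converse adapts the first-moment bound for increasing subsequences [9]. The weight design uses Räcke's decomposition [10], and rounds random paths into a blown-up graph in the manner of Marx [11]. Its layered network is a relative of the butterfly and of fat-trees [12]. The box constraints play the role of the spikiness bound in [13]. The mesh routes are consistent digital segments of the kind constructed in [14], and their analysis uses the area-theorem method of coding theory [15].

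*Notation:* Bold letters denote matrices and vectors, and $(\cdot)'$ is transposition. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Entropy is denoted by $\mathsf H$. Positive constants $c,C$ may change from line to line and depend at most on the degree bound $d_{\max}$. The number $N$ is assumed to exceed such a constant.

## II. Modeling Preliminaries and Problem Statement

Consider a connected network of routers with bidirectional links. It serves $N$ terminals and carries the $F=N(N-1)$ flows $f=(o,d)$ between them. Over $T$ slots, the counts on the directed links are
$$\mathbf Y=\mathbf X+\mathbf R\mathbf A+\mathbf V, \tag{1}$$
where $\mathbf R$ is the binary routing matrix, $\mathbf X$ is the nominal traffic, $\mathbf A$ holds the anomalies, and $\mathbf V$ is noise. The following is assumed.

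- **a1)** Each terminal is attached to one router by an ingress link and an egress link, and both are counted.
- **a2)** The directed links have positive weights under which all shortest paths are unique, and flows follow these paths. Such weights are termed *admissible*.
- **a3)** The entries of $\mathbf A$ are independent. They equal $+1$ or $-1$ with probability $p/2$ each, and zero otherwise.

Thus $k:=pF$ anomalies are expected per slot. Routing under a2) is *consistent*: each ordered pair of nodes has one designated path, and subpaths of designated paths are designated.

To isolate the effect of the topology, consider first a clean snapshot $\mathbf y=\mathbf R\mathbf a$. A weighted network *resolves* $k$ anomalies if some estimator $\hat{\mathbf a}(\mathbf y)$ satisfies
$$\mathbb E\sum_d|\hat a_{o,d}-a_{o,d}|\le \frac{k}{10N}\quad\text{for every origin }o. \tag{2}$$
This is one tenth of the error incurred by declaring no anomalies. The *anomaly capacity* $k^*$ of a network is the supremum of the values $k\le N$ that it resolves under some admissible weights. The restriction $k\le N$ specifies the sparse regime of interest.

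Backbone sites commonly house several routers. Let $G$ be a connected graph on $N$ sites with maximum degree at most $d_{\max}$. The network $G^{(w)}$ has $w$ routers and one terminal per site, and two routers are linked whenever their sites are equal or adjacent. In particular, $G^{(1)}$ is $G$ with its terminals. With $\partial S$ denoting the edges of $G$ that leave $S$, define
$$\kappa(G):=N\min_{1\le|S|\le N/2}\frac{|\partial S|^2}{|S|}. \tag{3}$$
The goal is to relate $k^*(G^{(w)})$ to $\kappa=\kappa(G)$.

## III. A Square Law for Cuts

The first result needs no assumption on the topology.

**Theorem 1.** *Assume a1), a3) with $p\le1/180$, and any consistent routing. Let $\mathcal O,\mathcal D$ be disjoint sets of terminals, and suppose that a set of $b$ routers meets every route from $\mathcal O$ to $\mathcal D$. Put $K:=p|\mathcal O||\mathcal D|$. Then every estimator based on $\mathbf y=\mathbf R\mathbf a$, possibly randomized, satisfies*
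$$\mathbb E\sum_{f\in\mathcal O\times\mathcal D}|\hat a_f-a_f|\ \ge\ K-2b\big(14\sqrt K+180pN+2\big). \tag{4}$$

When $k\le N$ and $K\gg b^2$, the right-hand side is $(1-o(1))K$. No estimator then improves appreciably on declaring these flows healthy, although it sees every link. The bound also holds for each slot of (1) when $(\mathbf X,\mathbf V)$ is independent of $\mathbf A$, since these terms and the other slots merely randomize the estimator.

*Proof.* Clipping an estimate to $[-1,1]$ does not increase its error. Unbiased rounding to an adjacent integer preserves the expected error. After conditioning on the estimator's randomness, $\hat{\mathbf a}$ may therefore be taken to be deterministic and ternary.

Assign each flow in $\mathcal O\times\mathcal D$ to one of the $b$ routers on its route. Fix the class $\mathcal C$ of one router and a sign $\chi\in\{\pm1\}$. Define
$$S:=\{f\in\mathcal C:a_f=\chi\},\qquad \hat S(\mathbf y):=\{f\in\mathcal C:\hat a_f=\chi\},\qquad Z:=|S\cap\hat S|.$$
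The error in (4) is the sum of $|S|-(2Z-|\hat S|)$ over the $2b$ choices of $(\mathcal C,\chi)$. Moreover,
$$2Z-|\hat S|\le Z\,\mathbb 1\{|\hat S|\le2Z\}.$$

Let $W$ range over the $j$-subsets of $\mathcal C$. Changing the entries on $W$ from $\chi$ to zero gives
$$\begin{aligned}
\Pr[Z=j,\ |\hat S|\le2j]&\le\sum_W\Pr\big[\mathbf a_W\equiv\chi,\ W\subseteq\hat S(\mathbf{Ra}),\ |\hat S(\mathbf{Ra})|\le2j\big]\\
&=\Big(\frac{p/2}{1-p}\Big)^j\,\mathbb E\,\big|\{W:\mathbf a_W\equiv0,\ W\subseteq\hat S(\mathbf y_W),\ |\hat S(\mathbf y_W)|\le2j\}\big|,
\end{aligned}$$
where $\mathbf y_W:=\mathbf{Ra}+\chi\mathbf R\mathbf 1_W$.

By consistency, each route in $\mathcal C$ is the designated path from its origin to the common router, followed by the designated path to its destination. Hence $\mathbf R\mathbf 1_W$ depends only on the multiset of origins and the multiset of destinations in $W$. For fixed $\mathbf a$, the vector $\mathbf y_W$ thus takes at most
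$$\binom{|\mathcal O|+j}{j}\binom{|\mathcal D|+j}{j}\le\big[e^2(1+|\mathcal O|/j)(1+|\mathcal D|/j)\big]^j$$
values. Each value accounts for at most $4^j$ of the sets being counted, because they lie in one list of size at most $2j$. Consequently,
$$\Pr[Z=j,\ |\hat S|\le2j]\le\big[4e^2(p+pN/j+K/j^2)\big]^j.$$
This is at most $2^{-j}$ for $j\ge j_0:=14\sqrt K+180pN$. It follows that $\mathbb E[2Z-|\hat S|]\le j_0+2$. Summing over $(\mathcal C,\chi)$ proves (4). ∎

**Remark 1 (Amplitudes).** Equal magnitudes matter in Theorem 1. With continuously distributed amplitudes and exact counts, origins can be paired with destinations by comparing amplitudes. Exact recovery by $\ell_1$-norm minimization cannot exploit this, because its success depends only on the sign pattern.

## IV. Anomaly Capacity of a General Topology

A cut of $b$ routers admits only $b$ disjoint routes, so one might expect the true limit to be linear in $b$. The next result shows that the square is the right order.

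**Theorem 2.** *Under a1)–a3), for every connected graph $G$ of maximum degree at most $d_{\max}$ and every $w\ge1$,*
$$\frac{c\,\kappa}{N^{2/w}\log^{11}N}\ \le\ k^*(G^{(w)})\ \le\ Cw^2\kappa. \tag{5}$$
*The lower bound is attained by a polynomial-time estimator.*

The lower bound is informative only for $w\ge3$. For any fixed $\eta>0$, a constant number of routers per site brings the two bounds within a factor $O(N^\eta)$. With $w=\lceil\log N\rceil$, the capacity equals $\kappa$ up to polylogarithmic factors.

**Remark 2 (Favorable topologies).** Bounded-degree trees and rings have $\kappa=\Theta(1)$. A rectangular mesh with shorter side $b$ has $\kappa=\Theta(b^2)$. The largest possible order, $\kappa=\Theta(N)$, occurs exactly when $|\partial S|\ge c\sqrt{|S|}$ for all $|S|\le N/2$. Square meshes, cubic lattices and bounded-degree expanders all have this property.

### A. Designing the link weights

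The design rests on three lemmas, proved in Appendices A–C. The first turns isoperimetry into a low-congestion drawing of a torus.

**Lemma 1.** *Let $n_1$ be the power of two with $N\le n_1^2<4N$. There is a map $\psi$ from the torus $\mathbb Z_{n_1}^2$ onto the sites, and for each torus edge a random path in $G$ joining the images of its ends, such that the expected number of these paths through any site is at most*
$$\gamma:=C\sqrt{N/\kappa}\,\log^3N,\qquad \gamma\ge1.$$

The second provides a network that can be drawn on a torus and whose shortest paths are well spread.

**Lemma 2.** *For $n=2^J\ge4$ there is a simple digraph $\mathcal H$ with positive integer weights and at most $4Jn^2$ arcs, divided into $2J$ stages. It has $n^2$ distinguished nodes, called cells and indexed by $\mathbb Z_n^2$, and satisfies the following.*

1. *The shortest path between two distinct cells is unique, and uses one arc from each stage in order.*
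2. *Each arc lies on at most $2n^2$ of these paths, and at most 12 arcs immediately precede or follow it on them. Cells have in-degree and out-degree at most two.*
3. *Each node $v$ has a connected set $B_v\subseteq\mathbb Z_n^2$. The ends of every arc have intersecting sets, the set of a cell contains its index, and each point lies in at most $8J$ sets.*

The third realizes $\mathcal H$ inside $G^{(w)}$. For a sufficiently small constant $c$, let
$$\bar k:=\frac{c\,\kappa}{N^{2/w}\log^{10}N}\le N. \tag{6}$$

**Lemma 3.** *If $\bar k\ge1$, then $G^{(w)}$ has admissible weights and at most $3N$ monitored links, divided into $h$ stages with $6\le h\le C\log N$. The first stage consists of the ingress links and the last of the egress links. Moreover:*

1. *At most $N/\bar k$ flows per origin are local, meaning that they use no monitored links besides their two access links. Every other flow uses exactly one link from each stage, in order.*
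2. *Call two monitored links consecutive if some nonlocal flow uses them in adjacent stages. Say that a flow touches a link if it uses that link or a consecutive one. Then each monitored link is touched by at most $F/\bar k$ flows.*

### B. Proof of Theorem 2

For the upper bound, suppose that $k\le N$ anomalies are resolved, and let $S$ attain the minimum in (3). Apply Theorem 1 to $S$ and its complement, using the $b\le w|\partial S|$ routers at those sites of $S$ that have a neighbor outside $S$. Here $K\ge k|S|/(2N)$ and $pN\le2$. By (2), the error is at most $K/5$. Hence (4) gives $K\le Cb^2$, and so $k\le Cw^2\kappa$.

For the lower bound, take the weights of Lemma 3 and let $1\le k\le\bar k$. Call an anomalous flow *isolated* if it is nonlocal and no other anomalous flow touches any of its monitored links. A nonlocal anomalous flow fails to be isolated with conditional probability at most $phF/\bar k=hk/\bar k$. Thus, for each origin $o$,
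$$\mathbb E[\text{number of non-isolated anomalies from }o]\le\frac{pN}{\bar k}+\frac kN\cdot\frac{hk}{\bar k}\le\frac kN\cdot\frac{2hk}{\bar k}. \tag{7}$$

The estimator starts at each ingress link with a nonzero count. It repeatedly moves to the consecutive link of the next stage that has a nonzero count, and gives up unless there is exactly one. If it reaches the egress link of another terminal, it declares that flow anomalous with the sign of the ingress count.

The estimator makes no error at an origin whose anomalies are all isolated. It also declares at most one flow per origin. Its error at $o$ is therefore at most twice the number of non-isolated anomalies from $o$. By (7), condition (2) holds for $1\le k\le\bar k/(40h)$.

If this range is empty, it suffices to resolve $k=1/20$. To do so, declare a flow only when the access counts are exactly those of that single anomaly. An error at $o$ then requires an anomaly from $o$ together with a second anomaly. The expected error at $o$ is at most $2k^2/N=k/(10N)$. ∎

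## V. Unknown Nominal Traffic and Noise

Keep the weights of Lemma 3 and restrict (1) to the monitored links. Let $\mathbf M$ denote the corresponding rows of $\mathbf R$. Consider the estimator of [3] with two box constraints:
$$\begin{aligned}
\text{(P)}\qquad&\min_{\hat{\mathbf X},\hat{\mathbf A}}\ \tfrac12\|\mathbf Y-\hat{\mathbf X}-\mathbf M\hat{\mathbf A}\|_F^2+\lambda_*\|\hat{\mathbf X}\|_*+\lambda_1\|\hat{\mathbf A}\|_1\\
&\text{s.t.}\quad\|\hat{\mathbf A}\|_\infty\le1,\qquad\|\mathbf M\hat{\mathbf A}\|_\infty\le B.
\end{aligned}$$

**Theorem 3.** *Assume a3) with $1\le k\le\bar k$. Let $\mathbf X$ be any matrix of rank at most $r$, and let $\mathbf V$ have independent $\mathcal N(0,\sigma^2)$ entries. Put $\ell:=\log(NT)$. For a sufficiently large constant $C_0$, choose $B=C_0\ell$, a positive $\lambda_1$ with $C_0\sigma\ell^2\le\lambda_1\le1$, and $\lambda_*=C_0\lambda_1\sqrt{T+N\ell}$. Then every solution of (P) satisfies*
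$$\frac{\mathbb E\|\hat{\mathbf A}-\mathbf A\|_1}{kT}\le C\Big[\ell^2\,\frac k{\bar k}+\lambda_1+\ell^5\,\frac rk\Big(1+\frac NT\Big)\Big]. \tag{8}$$

For $T=N$, the relative error can be made small once $k/\bar k$, $r/k$ and $\sigma$ are inverse polylogarithmic. Nothing is assumed about the size or the singular vectors of $\mathbf X$. Unlike (2), the error in (8) is summed over origins.

*Proof.* Let $\mathbf A_I$ retain the isolated anomalies of each slot. Define
$$\beta:=\|\mathbf A-\mathbf A_I\|_1,\qquad\boldsymbol\Gamma:=\mathbf M\mathbf A_I/h.$$

*Dual certificate.* Isolated flows share no monitored link. Hence $\|\boldsymbol\Gamma\|_\infty\le1/h$ and $\|\boldsymbol\Gamma\|_F^2\le\|\mathbf A\|_1/h$, while $\mathbf M'\boldsymbol\Gamma$ agrees with $\mathbf A$ on the isolated entries.

Every other entry of $\mathbf M'\boldsymbol\Gamma$ has magnitude at most $1-1/h$. For a local flow, the magnitude is at most $2/h$. Suppose that all $h$ monitored links of a nonlocal flow lie on isolated routes. Consecutive links cannot belong to different isolated flows, so all $h$ belong to the same one. The two flows then share both access links and coincide.

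*A high-probability event.* With probability at least $1-(NT)^{-5}$,
$$\|\mathbf{MA}\|_\infty\le B,\qquad\|\mathbf M'\mathbf V\|_\infty\le\frac{\lambda_1}{4h},\qquad\|\mathbf V\|+2\lambda_1\|\boldsymbol\Gamma\|\le\lambda_*. \tag{9}$$
Indeed, each entry of $\mathbf{MA}$ is bounded in magnitude by a binomial variable of mean at most one. Standard Gaussian tail bounds give $\|\mathbf M'\mathbf V\|_\infty\le C\sigma\sqrt{h\ell}$ and $\|\mathbf V\|\le C\sigma\sqrt{N+T}$.

The columns $\boldsymbol\gamma_t$ of $\boldsymbol\Gamma$ are independent and satisfy $\|\boldsymbol\gamma_t\|_2^2\le N$. Isolation depends only on the support, the signs are independent, and $\|\mathbf M\|^2\le hF/\bar k$. Therefore
$$\mathbb E[\boldsymbol\gamma_t\boldsymbol\gamma_t']\preceq p\,\mathbf{MM}'/h^2\preceq\mathbf I.$$
For such vectors in dimension at most $3N$, the matrix Chernoff inequality [16] states that $\Pr[\|\boldsymbol\Gamma\|^2\ge s]\le3N(eT/s)^{s/N}$ for $s\ge eT$. Taking $s=C(T+N\ell)$ establishes (9).

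*Error bound.* Assume (9), and write $\mathbf E:=\hat{\mathbf X}-\mathbf X$, $\mathbf H:=\hat{\mathbf A}-\mathbf A$ and $\mathbf W:=\mathbf E+\mathbf{MH}$. The true pair is feasible, so
$$\tfrac12\|\mathbf W\|_F^2\le\langle\mathbf V,\mathbf W\rangle+\lambda_*(\|\mathbf X\|_*-\|\hat{\mathbf X}\|_*)+\lambda_1(\|\mathbf A\|_1-\|\hat{\mathbf A}\|_1). \tag{10}$$
By [17, Lemmas 2.3 and 3.4], $\mathbf E$ is an orthogonal sum $\mathbf E_1+\mathbf E_2$ with $\operatorname{rank}\mathbf E_1\le2r$ and $\|\mathbf X+\mathbf E_2\|_*=\|\mathbf X\|_*+\|\mathbf E_2\|_*$. Hence
$$\|\mathbf X\|_*-\|\hat{\mathbf X}\|_*\le2\sqrt{2r}\,\|\mathbf E\|_F-\|\mathbf E\|_*.$$

Let $u$ and $v$ be the $\ell_1$-norms of $\mathbf H$ on and off the isolated entries. Then $\|\mathbf A\|_1-\|\hat{\mathbf A}\|_1\le u-v+2\beta$. On isolated entries the first box constraint forces $a_{f,t}H_{f,t}=-|H_{f,t}|$. Thus
$$z:=-\langle\boldsymbol\Gamma,\mathbf{MH}\rangle\ge u-(1-1/h)v.$$
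Multiplying by $1+1/(2h)$ gives $u-v\le2|z|-\|\mathbf H\|_1/(2h)$. In addition,
$$|z|\le\|\boldsymbol\Gamma\|\|\mathbf E\|_*+\|\boldsymbol\Gamma\|_F\|\mathbf W\|_F,\qquad
\langle\mathbf V,\mathbf W\rangle\le\|\mathbf V\|\|\mathbf E\|_*+\frac{\lambda_1}{4h}\|\mathbf H\|_1.$$
Substituting these bounds into (10) and using (9) yields
$$\tfrac12\|\mathbf W\|_F^2+\frac{\lambda_1}{4h}\|\mathbf H\|_1\le2\sqrt{2r}\,\lambda_*\|\mathbf E\|_F+2\lambda_1\|\boldsymbol\Gamma\|_F\|\mathbf W\|_F+2\lambda_1\beta.$$
The second box constraint gives $\|\mathbf E\|_F\le\|\mathbf W\|_F+\sqrt{2Bh\|\mathbf H\|_1}$. Three applications of the arithmetic-geometric mean inequality, together with $\lambda_1\le1$, now lead to
$$\|\mathbf H\|_1\le16h\beta+32\lambda_1\|\mathbf A\|_1+320\,rBh^3(\lambda_*/\lambda_1)^2.$$

Finally, $\mathbb E\|\mathbf A\|_1=kT$, and $\mathbb E\beta\le2hk^2T/\bar k$ by (7). When (9) fails, $\|\mathbf H\|_1\le2FT$ still holds. That event contributes at most $1/N\le k/\bar k$ to the left-hand side of (8). ∎

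## VI. Minimum-Hop Routing on the Mesh

The weights of Lemma 3 rely on redundant routers and may create long routes. On the mesh, both can be avoided.

**Theorem 4.** *Assume a1) and a3) on an $n\times n$ mesh of routers, each serving between $g$ and $2g$ terminals for some $g\ge1$. There are symmetric admissible weights, under which every route has the minimum number of hops, with the following property. Let $\varepsilon\in(0,1)$ and suppose that*
$$k_0:=\frac{c\,\varepsilon^4n^2}{\log^4N}\ge1.$$
*Let $\mathbf y=\mathbf x+\mathbf{Ra}$, where $\mathbf x$ is arbitrary in a known subspace of dimension $r\le c\,\varepsilon k_0/\log N$. Then for some $k\in[k_0/2,k_0]$ there is an estimator with $\mathbb E\|\hat{\mathbf a}-\mathbf a\|_1\le\varepsilon k$.*

The estimator samples from a posterior distribution and is not claimed to be efficient. The order $n^2$ is best possible, by Theorem 1 applied to the middle column.

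**Remark 3 (Tie-breaking).** Dimension-order routing, which moves horizontally first, is also consistent and minimum-hop. Under it, one router meets all routes from the left half of a given row to the right half of the mesh. Summing (4) over the rows shows that the relative error is bounded away from zero once $k\ge Cn$, for large $n$ and $p\le1/180$. With one terminal per router, the tie-breaking rule alone thus separates order $\sqrt N$ from order $N/\log^4N$.

**Remark 4 (Random geometric networks).** Consider the random geometric model used in [3], with one terminal per node and communication range at least $C\sqrt{\log N/N}$. Cut the unit square into $n^2=\Theta(N/\log N)$ squares. With high probability each holds between $g$ and $2g$ nodes, where $g=\Theta(\log N)$, and nodes in equal or adjacent squares are linked. Select one hub per square, attach the other nodes to it, and make all links outside this structure prohibitively heavy. Theorem 4 then applies with $k$ of order $\varepsilon^4N/\log^5N$, although the routes need not be minimum-hop in the original graph.

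### A. The tie-breaking rule

Let $Q$ be the power of two in $[2n,4n)$. For $\tau\in\mathbb Z$, let $\varphi(\tau)\in[0,1)$ be the van der Corput number obtained by reflecting the binary digits of $\tau\bmod Q$ about the binary point. It has the following property.

**(V)** For $2^j\le Q$, any $2^j$ consecutive integers place exactly one value of $\varphi$ in each dyadic interval of length $2^{-j}$.

Each mesh edge joins two levels $\tau,\tau+1$ of the function $x+y$, and two levels $\tau',\tau'+1$ of $x-y$. Give it the weight
$$1\pm\frac{\varphi(\tau)+\varphi(\tau')}{10n}, \tag{11}$$
with the plus sign for horizontal edges and the minus sign for vertical ones.

The perturbation is too small to pay for two extra hops, so shortest paths are monotone. Along a northeast path the terms in $\tau'$ telescope. The unique shortest path therefore takes its horizontal steps at the crossed levels with the smallest values $\varphi(\tau)$. Southeast paths behave likewise, with $\tau$ and $\tau'$ exchanged. The remaining routes are reversals of these.

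### B. Proof of Theorem 4

The proof combines an entropy bound with a general conversion from entropy to error; see Appendices D and E.

**Lemma 4.** *Let $D\ge\log N$ be a power of two, and let $1\le k\le n^2/D^4$. Under the weights (11), $\mathsf H(\mathbf a\mid\mathbf{Ra})\le Ck\log N/D$.*

**Lemma 5.** *Let $\boldsymbol\Phi$ be any matrix, let $p_0\le1/2$, and write $U(p):=\mathsf H(\mathbf a\mid\boldsymbol\Phi\mathbf a)$ under a3). For some $p\in[p_0/2,p_0]$, a posterior sample $\hat{\mathbf a}$ satisfies $\mathbb E\|\hat{\mathbf a}-\mathbf a\|_1\le4U(p_0)+4Fp_0^2$.*

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the nominal subspace, so that $\boldsymbol\Pi\mathbf y=\boldsymbol\Pi\mathbf{Ra}$. There are $r$ fixed coordinates that determine every vector of the subspace. Hence $\mathbf{Ra}$ is determined by $\boldsymbol\Pi\mathbf{Ra}$ and $r$ integers in $[-F,F]$, which gives
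$$\mathsf H(\mathbf a\mid\boldsymbol\Pi\mathbf{Ra})\le\mathsf H(\mathbf a\mid\mathbf{Ra})+r\log(2F+1).$$

Take $D$ to be the least power of two above $C_1\varepsilon^{-1}\log N$, with $C_1$ large. For small $c$ one has $k_0\le n^2/D^4$. At $p_0:=k_0/F$, Lemma 4 then bounds the right-hand side by $\varepsilon k_0/16$. Also $Fp_0^2\le\varepsilon k_0/16$. Lemma 5 with $\boldsymbol\Phi=\boldsymbol\Pi\mathbf R$ gives an error of at most $\varepsilon k_0/2\le\varepsilon k$. ∎

## VII. Concluding Remarks

For independent unit anomalies under single shortest-path routing, identifiability is limited by the squares of the cut sizes. With logarithmically many routers per site and designed weights, the parameter $\kappa$ determines the anomaly capacity of every bounded-degree topology up to polylogarithmic factors. Within this model, that answers the topological question raised in [3].

Some questions remain open. With one router per site, the converse holds for every topology, but a nearly matching construction is given here only for square meshes and random geometric networks. The weights of Lemma 3 ignore delay and throughput, and the logarithmic exponents were not optimized. No efficient estimator is provided for the mesh. Multipath routing lies outside the scope of Theorem 1.

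## Appendix

### A. Proof of Lemma 1

Räcke's theorem [10] provides a laminar family of site sets with the following property. If a collection of unit demands has at most $\alpha|\partial S|$ pairs separated by each set $S$ of the family, then it can be routed fractionally with edge congestion $O(\alpha\log^3N)$.

Order the sites so that every set of the family is an interval. List the torus nodes in quadtree order, so that every aligned dyadic square is an interval. Cut this list into $N$ consecutive nonempty pieces of at most four nodes, and let $\psi$ send the $i$th piece to the $i$th site.

An interval of $q$ torus nodes is a disjoint union of dyadic squares, with at most six of each size. At most $\sum_{4^j\le q}24\cdot2^j\le48\sqrt q$ edges leave it. For $S$ in the family, both $\psi^{-1}(S)$ and its complement consist of at most two intervals. The number of torus edges separated by $S$ is therefore at most
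$$192\sqrt{\min\{|S|,N-|S|\}}\le192\sqrt{N/\kappa}\,|\partial S|.$$
Route these demands and decompose each unit flow into a distribution over paths. The load of a site is at most $d_{\max}$ times the edge congestion, plus 16 for paths of length zero. The latter term is absorbed because $\kappa\le d_{\max}^2N$. ∎

### B. Proof of Lemma 2

For $s=0,\dots,2J$, the nodes of layer $s$ are the pairs $(I,x)$, where $x\in\mathbb Z_n$ and $I\subseteq\{0,\dots,n-1\}$ is a dyadic interval of length $2^{\min\{s,2J-s\}}$. Layers $0$ and $2J$ are identified, and their nodes are the cells. Stage $s$ leads from layer $s-1$ to layer $s$.

For $j=0,\dots,J-1$, stages $j+1$ and $2J-j$ are said to have *scale* $j$. Put $q_s:=2n/2^j$ for both. Let $\mathcal Q_s$ consist of the integers in $[1,n-1]$ that are congruent modulo $q_s$ to $q_s/4$ if $s=j+1$, and to $3q_s/4$ if $s=2J-j$. These sets partition $\{1,\dots,n-1\}$, and $|\mathcal Q_s|\le2^j$.

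Stage $s$ has an arc from $(I,x)$ to $(I',x+\delta)$ whenever $I,I'$ are nested and $0\le\delta\le|\mathcal Q_s|$. Its weight is $n^2$ plus the sum of the $\delta$ smallest elements of $\mathcal Q_s$. There are at most $2n^2$ arcs per stage.

*Property 1.* Consider distinct cells $(i,x)$ and $(i',x+\xi)$, where $0\le\xi<n$. One pass through the layers costs less than $(2J+1)n^2$, whereas two passes cost at least $4Jn^2$. In one pass the intervals are forced. The displacements total at most $n-1$, so they must total $\xi$. Apart from $2Jn^2$, the cost is then a sum of $\xi$ distinct positive integers. It is uniquely minimized by
$$\delta_s(\xi)=|\mathcal Q_s\cap[1,\xi]|.$$

*Property 2.* An arc of scale $j$ confines one of $i,i'$ to $2^j$ values, and confines $\xi$ to at most $q_s$ consecutive values. The arc and $\xi$ determine $x$. The arc therefore lies on at most $2^j\cdot n\cdot q_s=2n^2$ paths.

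Since $q_{s\pm1}\ge q_s/2$, the displacement in an adjacent stage takes at most three values on that range of $\xi$. There are at most two choices for the new interval. This gives at most six successors and six predecessors. The degree bound for cells is immediate.

*Property 3.* For $v=(I,x)$ with $|I|=2^j$, let $B_v$ be the union of the segment $I\times\{x\}$ and the staircase
$$\{(\min I+u,\ x-2^j+2u+e):\ 0\le u<2^j,\ e\in\{0,1,2\}\}.$$
The staircase is connected and meets $I\times\{x'\}$ for every $x'$ within distance $2^j$ of $x$. Hence $B_v$ is connected. For each arc, the staircase of the end with the shorter interval meets the segment of the other end. In each of the $2J$ layers, a point lies on one segment and at most three staircases. ∎

### C. Proof of Lemma 3

Let $m$ be the least power of two above $9\gamma(4N)^{1/w}\log_2n_1$, and put $n:=n_1/m=2^J$. Then
$$n^2=\Theta\big(\kappa N^{-2/w}/\log^8N\big).$$
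If $\bar k\ge1$ and the constant in (6) is small, then $n\ge4$ and $N\ge m^2$. Cut the torus $\mathbb Z_{n_1}^2$ into $m\times m$ blocks, indexed by $\mathbb Z_n^2$.

Partition the sites into connected *groups* of sizes between $m^2$ and $(d_{\max}+1)m^2$. To do so, repeatedly remove from a rooted spanning tree a minimal rooted subtree with at least $m^2$ sites, and merge the remainder into an adjacent group.

*Random wires.* The following choices are made independently.

- Each node $v$ of $\mathcal H$ picks a uniform residue modulo $m$. Its *wire* consists of the torus edges that lie in a row or column with that residue and have both ends in blocks indexed by $B_v$.
- Each group picks a uniform node of its preimage under $\psi$. Its wire is the row through that node, restricted to the node's block.

All wires are connected. The wires of the two ends of an arc meet, since a row of one crosses a column of the other in a shared block. Likewise, the wire of a group meets the wire of the cell indexing its block. The expected number of wires containing a given torus edge is at most $(8J+1)/m$.

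Replace each edge of each wire by an independent copy of its random path from Lemma 1. The wires become independent connected sets of sites. The expected number containing a given site is at most $\mu:=9J\gamma/m\le(4N)^{-1/w}$. The site lies in $w$ or more of them with probability at most $\mu^w/w!\le1/(4N)$.

Similarly, the expected number of groups picking a given block is at most one. The block is thus picked by $u$ or more groups with probability at most $1/u!$. By a union bound, there is an outcome in which every site lies in at most $w-1$ wires and every block is picked by at most $C\log N$ groups. Fix this outcome.

*Weights.* The *territory* of a node of $\mathcal H$ is the site set of its wire. For a cell, add the groups that picked its block, together with their wires. Territories are connected, and each site belongs to at most $w$ of them.

At each site, assign distinct routers to these territories, giving the terminal's router to the cell picked by the site's group. The nodes of $\mathcal H$ now correspond to disjoint connected sets of routers.

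For each arc, choose a site shared by the two territories. Monitor the corresponding directed link at that site, and give it the weight of the arc. Give negligible weights to links within a router set, and prohibitive weights to all other links between routers. Monitor the access links as well. A sufficiently small generic perturbation makes the weights admissible.

A flow between terminals of the same cell is local. Any other route projects to the unique shortest path in $\mathcal H$ between its cells. Hence $h=2J+2$, and at most $2N+4Jn^2\le3N$ links are monitored.

*Loads.* Each cell serves at most $g_0:=Cm^2\log N$ terminals, and $g_0\le CN\log N/n^2\le N/\bar k$. This proves the first property. By Lemma 2, a flow touching a given monitored link either uses one of at most 13 arcs, or starts or ends in one specified cell. The number of such flows is at most
$$26n^2g_0^2+2g_0N\le CF\log^2N/n^2\le F/\bar k.\qquad∎$$

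### D. Proof of Lemma 4

Note that $D\le Q$ and $\log Q=O(D)$.

*Rays.* A *direction* consists of a quadrant and a threshold $\theta\in\{0,1/Q,\dots,1\}$. A *ray* in that direction is an infinite monotone walk in $\mathbb Z^2$. It steps horizontally exactly when the value of $\varphi$ at the diagonal level being crossed is below $\theta$.

By Section VI-A, every route between distinct routers is an initial part of a ray. Fix such a direction for each router pair. A flow then has an origin ray and a destination ray in this direction, and their difference is its route within the mesh.

A flow is *regular* if its end routers differ and $1/D\le\theta\le1-1/D$. By (V), any $D$ consecutive steps of its rays include both a horizontal and a vertical step. A router pair is determined by its origin, its direction and its hop count. Hence only $O(n^4/D)$ pairs are irregular.

*Marks.* Let $z$ be the node reached after $s$ steps of a regular ray, and let $\varphi_z$ be the value governing the next step. *Mark* $z$ if $s<D$, or if $D\le s<Q$ and $|\varphi_z-\theta|\le4/s$. Three facts will be used.

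1. *If two regular rays from the same node first part at $z$, then $z$ is marked on both.* If their quadrants differ, they part within $D$ steps. Otherwise their thresholds satisfy $\theta\le\varphi_z<\theta'$, and none of the previous $s$ values lies in $[\theta,\theta')$. Periodicity gives $s<Q$, and (V) gives $\theta'-\theta\le4/s$ when $s\ge1$.

2. *Each ray has $O(D)$ marks.* By (V), every range $2^j\le s<2^{j+1}$ beyond $D$ contributes at most ten.

3. *A given node is marked by $O(n^2D)$ router pairs.* For each quadrant there are $O(QD+Q\log Q)$ eligible choices of $(s,\theta)$. Each determines the start of the ray, and leaves at most $2n$ choices for the other end of the route.

Two distinct regular flows *conflict* if they have marks in the same column at distance at most $2D$, or if their rays share an infinite tail. Sharing a tail forces both flows onto the same two-way extension of a ray, which has at most $2n$ nodes in the mesh. By facts 2 and 3, the flows in conflict with a given flow thus belong to $O(n^2D^3)$ router pairs.

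*Uniqueness without conflicts.* Let $\mathbf a$ and $\tilde{\mathbf a}$ be ternary vectors, each supported on pairwise nonconflicting regular flows, and suppose that $\mathbf{Ra}=\mathbf R\tilde{\mathbf a}$. It is claimed that $\mathbf a=\tilde{\mathbf a}$.

End routers are marked, so each router is an end of at most one flow in either vector. The access counts then show that both vectors have the same signed origins and destinations. For each such endpoint $i$, let $\rho_i$ and $\tilde\rho_i$ be its rays in the two vectors, viewed as indicators of directed links of $\mathbb Z^2$. With suitable signs,
$$\sum_i\pm(\rho_i-\tilde\rho_i)=0. \tag{12}$$

Suppose that some pair of rays differs. It then differs on a horizontal link, say an eastward one; the westward case is symmetric. Let $x$ be the leftmost column such that some pair differs on an eastward link leaving that column. Consider any pair $i$ that does so.

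- If only one of its rays is eastbound, minimality places their common start in column $x$. Call this node $z_i$.
- If both are eastbound, they agree to the left of column $x$ and first part at a node $z_i$ of that column.

In either case $z_i$ is marked on both rays. Any eastward link by which they leave the column starts within distance $D$ of $z_i$.

By (12), the discrepancy of pair $i$ must be offset by another such pair $j$, with $z_j$ within distance $2D$ of $z_i$. Since there are no conflicts, $i$ and $j$ are the two ends of one flow in $\mathbf a$, and also in $\tilde{\mathbf a}$. This flow is common to both vectors, so $\rho_i=\tilde\rho_i$, a contradiction.

All rays therefore agree. Each origin is paired with the unique destination whose ray is a tail of its own, which proves the claim.

*Entropy.* For random $\mathbf a$, let $\mathbf a_{\rm bad}$ retain the anomalies that are irregular or conflict with another anomaly. A router pair carries at most $4g^2$ flows, and $F\ge g^2n^4/2$. Hence
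$$\beta:=\mathbb E\|\mathbf a_{\rm bad}\|_1\le Ck\big(1/D+kD^3/n^2\big)\le Ck/D.$$
By the claim, $\mathbf{Ra}$ and $\mathbf a_{\rm bad}$ determine $\mathbf a$. Subadditivity and concavity of entropy give
$$\mathsf H(\mathbf a\mid\mathbf{Ra})\le\mathsf H(\mathbf a_{\rm bad})\le\beta\log(2eF/\beta)\le Ck\log N/D.$$
The last step uses monotonicity in $\beta$, together with $k\ge1$ and $D\le N$. ∎

### E. Proof of Lemma 5

Give each coordinate its own parameter $p_f$. By linearity and independence,
$$\mathsf H(\mathbf a\mid\boldsymbol\Phi\mathbf a)=\mathsf H(a_f\mid\boldsymbol\Phi\mathbf a)+\mathsf H(\mathbf a_{-f}\mid\boldsymbol\Phi\mathbf a_{-f}),$$
where $\mathbf a_{-f}$ is $\mathbf a$ with entry $f$ set to zero. The last term does not depend on $p_f$.

Let $\pi_f$ be the posterior probability of the true value of $a_f$. When the first term is differentiated, the derivative of the posterior contributes nothing, because posterior probabilities sum to one. Therefore
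$$\frac{\partial}{\partial p_f}\mathsf H(\mathbf a\mid\boldsymbol\Phi\mathbf a)=\mathbb E\Big[\log\frac1{\pi_f}\,\Big|\,a_f\ne0\Big]-\mathbb E\Big[\log\frac1{\pi_f}\,\Big|\,a_f=0\Big].$$

Set all parameters equal to $p$. Bayes' rule gives $\mathbb E[1/\pi_f\mid a_f=0]\le1/(1-p)$. By Jensen's inequality, the second expectation is at most $2p$. The first is at least
$$\mathbb E[1-\pi_f\mid a_f\ne0]=\frac1p\Pr[a_f\ne0,\ \hat a_f\ne a_f]=\frac1{2p}\mathbb E|\hat a_f-a_f|,$$
since $a_f$ and $\hat a_f$ are exchangeable and ternary. Summing over $f$ yields
$$\mathbb E\|\hat{\mathbf a}-\mathbf a\|_1\le2p\,\frac{dU}{dp}+4Fp^2.$$
As $U\ge0$, the mean-value theorem provides a $p\in[p_0/2,p_0]$ at which $dU/dp\le2U(p_0)/p_0$. ∎
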